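# Learning the Distribution Map with Continuous Actions: Quadratic Experiments Suffice

Claude

*Autonomous unpublished manuscript*

**Abstract.** People adapt to the models that score them, so a learner must predict the response to models it has never deployed. Bracale, Maity, Sun and Banerjee showed how to learn this distribution map when agents with random costs choose among finitely many actions, and left general action spaces open. We solve the problem for observed actions in $\mathbb R^d$ when each agent's objective is strongly concave. Every agent may have a different convex cost function, drawn from an arbitrary law. Responses to quadratic scoring rules with fewer than $4^d$ fixed Hessians determine the response to every smooth model in this regime. Linear rules do not suffice when $d\ge2$. For $d\ge2$, one nonadaptive experiment on $n$ agents learns the whole map, and a performatively optimal model in any class, at the minimax rate $n^{-1/(2d)}$. The number of model parameters plays no role and may be infinite.

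## 1 Introduction

An employer who changes a screening model also changes which skills applicants acquire. Comparing models therefore requires the *distribution map*, which sends each model to the distribution it induces (Perdomo et al., 2020). Trying the candidates one by one is hopeless when they form a class as large as a family of neural networks.

Bracale et al. (2025a) proposed a way around this. In their reverse causal model, a model $\theta$ affects the data only through an action

$$A=\arg\max_{a}\ B_\theta(a)-C(a), \tag{1}$$

where the benefit $B_\theta$ is known and the cost $C$ is random. With two actions, one univariate distribution function describes the response to all models, which gives guarantees free of $\dim(\theta)$. Their paper closes by asking how to treat arbitrary action spaces.

With a continuum of actions, $C$ is a random function, each agent reveals it at one point, and $B_\theta$ ranges over an infinite-dimensional set. We show that the response to all models is still described by a finite-dimensional object, provided (1) is a strongly concave problem. Our contributions are as follows.

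1. Section 2 expresses the distribution map through responses to quadratic benefits. The number of Hessians used is optimal within a factor of four. Without convexity, no finite-dimensional space of benefits suffices.
2. Section 3 gives an estimator with uniform Wasserstein error $O(n^{-1/(2d)})$ for $d\ge2$. It estimates the risks of $N$ models with error $O((\log N/n)^{1/d})$ for $d\ge3$.
3. Section 4 shows that no adaptive design improves these rates, even if the goal is only to find a good model.
4. Section 5 obtains regret $O(M^{2d/(2d+1)})$ over $M$ rounds for any model class. It also shows that quadratic experiments improve the optimal regret exponent even for linear models.

### 1.1 Related work

General bounds on performative regret have an exponent governed by a zooming dimension of the model class (Jagadeesan et al., 2022), which can be infinite here. Miller et al. (2021) and Vo et al. (2026) use parametric models of the response or the cost. Castiglioni et al. (2026) learn a $K$-variate distribution function uniformly on a fine grid with $\varepsilon^{-3}\log(1/\varepsilon)^{O(K)}$ binary queries. That covers finite action sets, but the bound becomes exponential when a continuum is discretized.

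The closest work on continuous actions is Bracale et al. (2025b). There, all agents share one Bregman potential, so their costs differ only by affine terms, and the rate is proved for parametric potentials. We allow the entire cost function to vary across agents.

For scalar choices, Blomquist and Newey (2002) and Blomquist et al. (2015) express behavior on nonlinear budget sets through behavior on linear ones. Theorem 1 is a multivariate counterpart for quasilinear utility. Proposition 2 shows that the direct extension, using linear schedules only, is false.

Several of our tools are classical. The Jacobian formula for a randomly tilted optimizer is a form of the Kac–Rice formula, and it also underlies objective perturbation (Chaudhuri et al., 2011). Its polynomial expansion is familiar from Hessian measures (Colesanti and Hug, 2000). We also use the parametrization of Minty (1962), kernel importance weights as in Kallus and Zhou (2018), chaining, and codes of large dual distance as in Ben-Sasson et al. (2005). To our knowledge, the interpolation between experiments that removes the agent's unobserved Hessian, and the resulting rates, are new.

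## 2 Reverse causal performative prediction with continuous actions

The data $Z$ have a known conditional law given $A$, which does not depend on $\theta$. Each observation comes from a fresh agent, and the learner sees that agent's action.

Fix $\Lambda>1$ and let $\mathcal Q=\{Q=Q^\top:\Lambda^{-1}I\preceq Q\preceq\Lambda I\}$. A twice continuously differentiable benefit $B$ is *regular* if its *curvature* $Q_B(a)=-\nabla^2B(a)$ lies in $\mathcal Q$ for all $a\in\mathbb R^d$.

**Assumption 1.** Benefits are regular. Costs are i.i.d. proper, lower semicontinuous, convex functions $C:\mathbb R^d\to(-\infty,\infty]$.

Costs may have kinks and agent-specific constraints. Subtracting $\gamma|a|^2/2$ from both $B$ and $C$ leaves (1) unchanged. The assumption therefore also covers $\gamma$-strongly convex costs with nonconcave scores, provided the score Hessians are bounded and uniformly below $\gamma I$. In that reading, all linear scores share the single curvature $\gamma I$.

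Write $a_C(B)$ for the maximizer in (1) and $\mathcal D(B)$ for its law. Define

$$B^t(a)=B(a)+t^\top a,\qquad B_{Q,t}(a)=t^\top a-\tfrac12a^\top Qa.$$

Let $\kappa_h$ be the uniform density on the centered ball of radius $h$. Constants in $\lesssim$, $\gtrsim$ and $\asymp$ depend only on $d$ and $\Lambda$.

**Example 1 (Coate–Loury model with $d$ skills).** In this version of the model of Coate and Loury (1993), a worker chooses skills $A$ and gets test scores $X\sim N(A,\sigma^2I)$. A hiring rule is any measurable $\theta:\mathbb R^d\to[0,1]$. The benefit is $\omega\pi_\theta(a)$, where $\omega$ is the wage and $\pi_\theta(a)=\mathbb E[\theta(X)\mid A=a]$.

Differentiating the Gaussian density gives $|\nabla\pi_\theta|\le1/\sigma$ and $\|\nabla^2\pi_\theta\|\le1/\sigma^2$. If costs are $\gamma$-strongly convex with $\gamma>\omega/\sigma^2$, Assumption 1 covers all hiring rules at once. Quadratic benefits are implemented by pay that is quadratic in $X$.

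### 2.1 Identifying the distribution map

Let $\mathcal P_d$ be the linear span of the polynomials $Q\mapsto\det(H+Q)$, where $H$ and $Q$ are symmetric $d\times d$ matrices. It is contained in the span of the minors of $Q$, so its dimension $m_d$ is at most $\binom{2d}{d}<4^d$. It also equals the span of the partial derivatives of all orders of the symmetric determinant. Shafiei (2013) shows that this span has Catalan dimension:

$$m_d=\tfrac1{d+2}\tbinom{2d+2}{d+1}=2,\ 5,\ 14,\ 42,\dots$$

Write $m=m_d$. Since $\mathcal Q$ has nonempty interior, evaluations at its points span the dual of $\mathcal P_d$. We can therefore fix $Q_1,\dots,Q_m\in\mathcal Q$ and polynomials $w_1,\dots,w_m$ such that

$$p(Q)=\sum_{k=1}^m w_k(Q)\,p(Q_k)\qquad\text{for all }p\in\mathcal P_d\text{ and all symmetric }Q. \tag{2}$$

For $d=2$ this is interpolation in the span of $1$, the three entries of $Q$, and $\det Q$.

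An agent who chooses $A$ under $B^t$ reveals a marginal cost $\nabla B(A)+t\in\partial C(A)$. Collect these pairs over all tilts $t$ in the measure $\nu_B$ defined by

$$\int f\,d\nu_B=\int_{\mathbb R^d}\mathbb E_{A\sim\mathcal D(B^t)}\,f\big(A,\nabla B(A)+t\big)\,dt.$$

Let $\nu_k$ denote this measure for $B=B_{Q_k,0}$.

**Theorem 1.** *Under Assumption 1, every regular $B$ satisfies*

$$\nu_B(da,dy)=\sum_{k=1}^m w_k\big(Q_B(a)\big)\,\nu_k(da,dy).$$

*Consequently, for every bounded continuous $\ell$,*

$$\int\ell\,d\mathcal D(B)=\lim_{h\to0}\sum_{k=1}^m\int\ell(a)\,\kappa_h\big(y-\nabla B(a)\big)\,w_k\big(Q_B(a)\big)\,\nu_k(da,dy).$$

*Thus the laws $\mathcal D(B_{Q_k,t})$ determine $\mathcal D(B)$ for every regular $B$.*

All proofs are in the appendix, but the idea is visible for a smooth cost. The tilt that induces action $a$ is $\nabla C(a)-\nabla B(a)$, and its Jacobian determinant is $\det(\nabla^2C(a)+Q_B(a))$. An ordinary importance weight would be a ratio of two such determinants, so it would involve the unobserved $\nabla^2C(a)$. Identity (2) supplies signed weights that are correct for every value of that Hessian.

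### 2.2 Necessity of curvature and convexity

**Proposition 2.**

*(a) Let $d\ge2$, and fix fewer than $m_{d-1}$ positive definite matrices. There are two laws of convex quadratic costs on $\mathbb R^d$ that give the same $\mathcal D(B_{Q,t})$ for each of these matrices $Q$ and every $t$, but different responses to some regular benefit.*

*(b) Let $\mathcal V$ be a finite-dimensional linear space of benefits. There are two laws of nonconvex costs that give the same response to every member of $\mathcal V$, but different responses to some regular benefit.*

Since $m_d<4m_{d-1}$, Theorem 1 uses the optimal number of curvatures within a factor of four. Since $m_{d-1}\ge2$, linear scores alone do not identify the map when $d\ge2$.

## 3 Learning the distribution of actions

From now on, costs are infinite outside the closed unit ball $\mathcal A$. Let $\mathcal B$ be the set of regular benefits with $|\nabla B(0)|\le\Lambda$. Let $\mathcal L$ be the set of continuously differentiable losses with $|\ell|\le1$ and $|\nabla\ell|\le1$ on $\mathcal A$.

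A model enters the problem through its benefit and its expected loss given the action. We therefore identify a model class $\Theta$ with an arbitrary subset of $\mathcal B\times\mathcal L$. The performative risk of $\theta=(B,\ell)$ and its smoothed version are

$$\mathrm{PR}(\theta)=\int\ell\,d\mathcal D(B),\qquad \mathrm{PR}_h(\theta)=\mathbb E\int\kappa_h(t)\,\ell\big(a_C(B^t)\big)\,dt.$$

**The design.** Independently for each agent, draw $k$ uniformly from $\{1,\dots,m\}$ and $T$ uniformly from the ball of radius $1+3\Lambda$. Deploy $B_{Q_k,T}$, and record $A$ and $Y=T-Q_kA$. Let $V$ be $m$ times the volume of that ball. The design does not depend on $\Theta$.

Take $B\in\mathcal B$ and $h\le1$, and put $U=Y-\nabla B(A)$. Let $f(a,t)$ be scalar and $S(a,t)$ be a symmetric matrix, both Borel and bounded for $a\in\mathcal A$, $|t|\le h$. Define the statistic

$$\Psi(B,h,f,S)=V\kappa_h(U)\Big\{w_k(Q_B(A))\,f(A,U)+Dw_k(Q_B(A))[S(A,U)]\Big\},$$

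where $Dw(Q)[S]$ is the derivative of $w$ at $Q$ in direction $S$.

**Lemma 3.** *Let $a_t=a_C(B^t)$. The derivative $\Sigma_t=\partial a_t/\partial t$ exists and is symmetric for almost every $t$. Moreover,*

$$\mathbb E\,\Psi(B,h,f,S)=\mathbb E\int\kappa_h(t)\big\{f(a_t,t)+\operatorname{tr}(S(a_t,t)\Sigma_t)\big\}\,dt,\qquad \mathbb P(|U|\le h)\lesssim h^d.$$

So differentiating the interpolation weights estimates the agents' sensitivity $\Sigma_t$ without finite differences. This lets us estimate differences of risks with small variance.

Equip $\Theta$ with the pseudometric

$$\rho\big((B_0,\ell_0),(B_1,\ell_1)\big)=\sup_{\mathcal A}\big(|\nabla B_1-\nabla B_0|+|\ell_1-\ell_0|\big).$$

For models $\theta_0=(B_0,\ell_0)$ and $\theta_1=(B_1,\ell_1)$, let $(B_\lambda,\ell_\lambda)=(1-\lambda)\theta_0+\lambda\theta_1$. Put

$$v_\lambda(a,t)=\nabla B_1(a)-\nabla B_0(a)-\frac{t}{2-\lambda},\qquad S_\lambda=\tfrac12\big(v_\lambda\nabla\ell_\lambda^\top+\nabla\ell_\lambda v_\lambda^\top\big),$$

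$$\Xi_h(\theta_0,\theta_1)=\int_0^1\Psi\big(B_\lambda,(2-\lambda)h,\ell_1-\ell_0,S_\lambda\big)\,d\lambda.$$

**Lemma 4.** *If $h\le1/2$ and $\rho(\theta_0,\theta_1)\le2h$, then*

$$\mathbb E\,\Xi_h=\mathrm{PR}_h(\theta_1)-\mathrm{PR}_{2h}(\theta_0),\qquad|\Xi_h|\lesssim h^{1-d},\qquad\mathbb E\,\Xi_h^2\lesssim h^{2-d}.$$

> **Algorithm 1: Learning continuous agent responses**
>
> 1. Run the design on $n$ agents.
> 2. For $j=0,\dots,L$, fix a smallest $2^{-j}$-net $\Theta_j\subset\Theta$. For $j\ge1$, assign each point of $\Theta_j$ a nearest point of $\Theta_{j-1}$ as its parent.
> 3. Given $\theta$, let $\theta_L$ be a nearest point of $\Theta_L$, with ancestors $\theta_{L-1},\dots,\theta_0=(B_0,\ell_0)$.
> 4. Return as $\widehat{\mathrm{PR}}(\theta)$ the sample mean of $\Psi(B_0,1,\ell_0,0)+\sum_{j=1}^L\Xi_{2^{-j}}(\theta_{j-1},\theta_j)$.

**Theorem 5.** *Let $E_j=\log(2|\Theta_j|)$. If $2^{Ld}E_L\le n$, then for every cost law*

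$$\varepsilon_n:=\mathbb E\sup_{\theta\in\Theta}\big|\widehat{\mathrm{PR}}(\theta)-\mathrm{PR}(\theta)\big|\lesssim2^{-L}+\sum_{j=0}^L2^{-j}\sqrt{\frac{2^{jd}E_j}{n}}. \tag{3}$$

*For $n,N\ge2$, this gives the following orders for $\varepsilon_n$.*

| Model class | $d=1$ | $d=2$ | $d\ge3$ |
|---|---|---|---|
| Arbitrary | $n^{-1/2}\log n$ | $n^{-1/4}$ | $n^{-1/(2d)}$ |
| $N$ models | $(\log N/n)^{1/2}$ | $(\log N/n)^{1/2}\log n$ | $(\log N/n)^{1/d}$ |

*A minimizer of $\widehat{\mathrm{PR}}$ has expected excess performative risk at most $2\varepsilon_n$. There is also an estimator $\widehat{\mathcal D}$ for which $\mathbb E\sup_{B\in\mathcal B}W_1(\widehat{\mathcal D}(B),\mathcal D(B))$ obeys the first row, where $W_1$ is the Wasserstein distance.*

### 3.1 Example: all hiring rules

In Example 1, let the loss be $-b(a)\pi_\theta(a)$ for a known smooth net productivity $b$, scaled so that the losses lie in $\mathcal L$. Each $\pi_\theta$ extends to an entire function with $|\pi_\theta(a+ia')|\le e^{|a'|^2/(2\sigma^2)}$. By Cauchy's estimates, a Taylor polynomial of degree $O(j)$ with bounded coefficients approximates $\pi_\theta$ and its gradient within $2^{-j}$ on $\mathcal A$.

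Hence $E_j=O((j+1)^{d+1})$. By (3), the risks of all measurable hiring rules are learned simultaneously at rate $n^{-1/\max(d,2)}$, up to logarithms.

## 4 Optimal design for deploying models

We compare Algorithm 1 with every learner that chooses each benefit adaptively among all finite concave functions on $\mathbb R^d$.

**Theorem 6.** *Let $n$ be sufficiently large and $n^2\le N\le\infty$. There is a class $\Theta\subset\mathcal B\times\mathcal L$ with at most $N$ models such that every such learner, after observing $n$ agents and selecting $\hat\theta\in\Theta$, has*

$$\mathbb E\,\mathrm{PR}(\hat\theta)-\min_\Theta\mathrm{PR}\ \gtrsim\ \Big(\frac{\min\{\log N,\sqrt n\}}{n}\Big)^{1/d}$$

*for some cost law.*

An estimator of the map with uniform $W_1$ error $\varepsilon$ yields a model with excess risk at most $2\varepsilon$. Theorems 5 and 6 therefore give our main conclusion.

**Corollary 7.** *For $d\ge2$,*

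$$\inf_{\text{design},\,\widehat{\mathcal D}}\ \sup_{\text{cost law}}\ \mathbb E\sup_{B\in\mathcal B}W_1\big(\widehat{\mathcal D}(B),\mathcal D(B)\big)\asymp n^{-1/(2d)}.$$

*The minimax excess performative risk for the hardest model class has the same order. For $d\ge3$, the order in Theorem 6 is sharp for every $N\ge n^2$.*

All models in the lower bound have curvature $I$. Learning the response to every regular model is thus no harder, in order, than learning the response to a $d$-parameter linear family.

## 5 Regret analysis

In each of $M$ rounds, the learner has two options. It can deploy some $\theta\in\Theta$ and incur regret $\mathrm{PR}(\theta)-\inf_\Theta\mathrm{PR}$. Or it can run an *experiment* with any finite concave benefit and incur regret $1$. Let $\operatorname{Reg}(M)$ be the expected total. Our policy runs Algorithm 1 for $n$ rounds and then deploys a minimizer of $\widehat{\mathrm{PR}}$.

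**Theorem 8.** *Let $d\ge2$ and let $M$ be sufficiently large.*

*(a) For every $\Theta$, a suitable $n$ gives $\operatorname{Reg}(M)\lesssim M^{2d/(2d+1)}$.*

*(b) For classes of at most $M$ models, the worst-case minimax regret is $M^{d/(d+1)}$ up to logarithms, and the same policy attains it.*

*(c) If experiments are forbidden, some class of at most $M$ models, all with curvature $I$, forces $\operatorname{Reg}(M)\gtrsim M^{(d+1)/(d+2)}$.*

By (b) and (c), varying the curvature is worth a constant cost per agent, even to a learner who only intends to use linear scores.

## 6 Conclusions

Guarantees free of the model dimension extend from finite action sets to continuous actions with unrestricted convex heterogeneity. The measures $\nu_1,\dots,\nu_m$ take the place of the cost distribution function, and one fixed experiment attains the minimax rates.

The results require observed actions and individually randomized scores. They concern sample size: the nets in Algorithm 1 can be exponentially large. We have not determined the exact cumulative regret for arbitrary classes. Applying Theorem 6 to the model deployed in a random round gives the lower bound $M^{1-1/(2d)}$, while Theorem 8 gives $M^{1-1/(2d+1)}$.

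## References

- Ben-Sasson, E., Harsha, P., Raskhodnikova, S. (2005). Some 3CNF properties are hard to test. *SIAM J. Comput.*
- Blomquist, S., Kumar, A., Liang, C.-Y., Newey, W. (2015). Individual heterogeneity, nonlinear budget sets, and taxable income. Working paper.
- Blomquist, S., Newey, W. (2002). Nonparametric estimation with nonlinear budget sets. *Econometrica*.
- Bracale, D., Maity, S., Sun, Y., Banerjee, M. (2025a). Learning the distribution map in reverse causal performative prediction. *AISTATS*. arXiv:2405.15172.
- Bracale, D., Maia Polo, F., Maity, S., Somerstep, S., Banerjee, M., Sun, Y. (2025b). Microfoundation inference for strategic prediction. *AISTATS*. arXiv:2411.08998.
- Castiglioni, M., Lunghi, A., Marchesi, A. (2026). The sample complexity of uniform approximation for multi-dimensional CDFs and fixed-price mechanisms. arXiv:2602.10868.
- Chaudhuri, K., Monteleoni, C., Sarwate, A. (2011). Differentially private empirical risk minimization. *JMLR*.
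- Coate, S., Loury, G. (1993). Will affirmative-action policies eliminate negative stereotypes? *Amer. Econ. Rev.*
- Colesanti, A., Hug, D. (2000). Hessian measures of semi-convex functions and applications to support measures of convex bodies. *Manuscripta Math.*
- Jagadeesan, M., Zrnic, T., Mendler-Dünner, C. (2022). Regret minimization with performative feedback. *ICML*.
- Kallus, N., Zhou, A. (2018). Policy evaluation and optimization with continuous treatments. *AISTATS*.
- Miller, J., Perdomo, J., Zrnic, T. (2021). Outside the echo chamber: optimizing the performative risk. *ICML*.
- Minty, G. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.*
- Perdomo, J., Zrnic, T., Mendler-Dünner, C., Hardt, M. (2020). Performative prediction. *ICML*.
- Shafiei, M. S. (2013). Apolarity for determinants and permanents of generic symmetric matrices. arXiv preprint.
- Vo, K., Reddy, A. G., Rodemann, J., Chau, S. L., Muandet, K. (2026). Off-policy evaluation with strategic agents via local disclosure. arXiv:2606.07308.

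## Appendix: Proofs

### A.1 A change of variables for one agent

Fix a cost $C$. For regular $B$, the action $a=a_C(B)$ is characterized by $\nabla B(a)\in\partial C(a)$. If $a'=a_C(B')$, monotonicity of $\partial C$ and strong concavity of $B$ give

$$\Lambda^{-1}|a-a'|^2\le\big(\nabla B(a')-\nabla B'(a')\big)^\top(a-a').$$

Therefore

$$|a_C(B)-a_C(B')|\le\Lambda\sup_{\operatorname{dom}C}|\nabla B-\nabla B'|. \tag{4}$$

Let $P(x)=\arg\min_a\{C(a)+|a-x|^2/2\}$. We use two standard facts about this proximal map.

- The map $x\mapsto(P(x),x-P(x))$ is a bijection from $\mathbb R^d$ onto the graph of $\partial C$, with inverse $(a,y)\mapsto a+y$.
- $P$ is the 1-Lipschitz gradient of a convex function. So for almost every $x$ it has a symmetric derivative $J$ with $0\preceq J\preceq I$.

Define $\tau_B(x)=x-P(x)-\nabla B(P(x))$. By the first-order condition, $\tau_B(x)=t$ exactly when $P(x)=a_t$ and $x-P(x)=\nabla B(a_t)+t$, where $a_t=a_C(B^t)$. With (4), this shows that $\tau_B$ is a bi-Lipschitz bijection of $\mathbb R^d$. Its derivative is $I-J+QJ$ with $Q=Q_B(P(x))$.

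Put $\Delta_x(Q)=\det(I-J+QJ)$. For invertible $J$ this equals $\det J\cdot\det(J^{-1}-I+Q)$. Since $\mathcal P_d$ is closed, taking limits gives $\Delta_x\in\mathcal P_d$ for every $J$. Sylvester's determinant identity gives $\Delta_x(Q)=\det(I-J+J^{1/2}QJ^{1/2})$, so

$$\Lambda^{-d}\le\Delta_x(Q)\le\Lambda^d\qquad(Q\in\mathcal Q). \tag{5}$$

Since $a_t=P(\tau_B^{-1}(t))$, we have $\Sigma_t=J(I-J+QJ)^{-1}$ for almost every $t=\tau_B(x)$. For invertible $J$ this is $(J^{-1}-I+Q)^{-1}$, so by continuity it is always symmetric. Jacobi's formula gives $D\Delta_x(Q)[S]=\Delta_x(Q)\operatorname{tr}(S\Sigma_t)$.

Apply (2) to $\Delta_x$, and differentiate (2) in $Q$. At $Q=Q_B(P(x))$ we obtain

$$\sum_kw_k(Q)\Delta_x(Q_k)=\Delta_x(Q),\qquad\sum_kDw_k(Q)[S]\,\Delta_x(Q_k)=\Delta_x(Q)\operatorname{tr}(S\Sigma_t). \tag{6}$$

### A.2 Proof of Theorem 1

For bounded Borel $f$ with compact support, the substitution $t=\tau_B(x)$ gives

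$$\int f\,d\nu_B=\mathbb E\int f\big(P(x),x-P(x)\big)\,\Delta_x\big(Q_B(P(x))\big)\,dx.$$

This is finite by (5). The same formula holds for $\nu_k$ with $\Delta_x(Q_k)$. The first identity in (6) now proves the identity of measures.

By definition,

$$\int\ell(a)\kappa_h(y-\nabla B(a))\,d\nu_B=\mathbb E\int\kappa_h(t)\ell(a_t)\,dt.$$

This tends to $\mathbb E\,\ell(a_0)$ by (4) and dominated convergence. ∎

### A.3 Proof of Proposition 2

**(a)** Call the given matrices $R_1,\dots,R_r$, where $r<m_{d-1}$. We use costs $\frac12a^\top Ha+z^\top a$ with $H\succ0$. A signed density $g(H,z)$ induces under $B_{Q,t}$ the signed action density

$$a\mapsto\int\det(H+Q)\,g\big(H,t-(H+Q)a\big)\,dH. \tag{7}$$

We construct a $g$ of total mass zero for which (7) vanishes at each $R_i$ but not at some $Q'\in\mathcal Q$.

Let $H'$ be the lower right $(d-1)\times(d-1)$ block of $H$. If $\xi_1>0$, then $H\mapsto(\eta,H')=(H\xi,H')$ is a linear bijection with Jacobian $\xi_1^d$. Write $\zeta=(\xi,\eta)$, and let $p_{Q,\zeta}(H')$ be $\det(H+Q)$ in these coordinates.

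At $\zeta_0=(e_1,e_1)$ we have $H=1\oplus H'$. The choices $Q=0\oplus Q''$ show that the span of the $p_{Q,\zeta_0}$ contains $\mathcal P_{d-1}$. The dependence on $Q$ is polynomial, so restricting to $Q\in\mathcal Q$ gives the same span. Hence there are $r+1$ matrices in $\mathcal Q$ whose polynomials are linearly independent for all $\zeta$ in a neighborhood $O$ of $\zeta_0$.

Fix a nonzero smooth $\chi\ge0$ supported near $H'=I$. Shrink $O$ so that $\xi_1>1/2$ and $H\succ0$ on $O\times\operatorname{supp}\chi$. Give polynomials the inner product $\langle p,p'\rangle=\int pp'\chi\,dH'$.

Choose a point of $O$ at which $W_\zeta=\operatorname{span}\{p_{R_i,\zeta}:i\le r\}$ has maximal dimension. On a neighborhood $O'\subset O$ of that point, the dimension is constant and one fixed $Q'\in\mathcal Q$ has $p_{Q',\zeta}\notin W_\zeta$. The component $q_\zeta$ of $p_{Q',\zeta}$ orthogonal to $W_\zeta$ is then nonzero and smooth in $\zeta\in O'$.

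Take a nonzero smooth $\beta\ge0$ with compact support in $O'$, and set

$$g(H,z)=\chi(H')\int\cos(\xi^\top z)\,\beta(\xi,H\xi)\,q_{(\xi,H\xi)}(H')\,d\xi.$$

This function has compact support in $H$ and decays rapidly in $z$. By Fourier inversion, $\int g\,dz=0$, because the integrand vanishes near $\xi=0$. Changing variables turns (7) into

$$\int\cos\big(\xi^\top(t-Qa)-\eta^\top a\big)\,\xi_1^{-d}\,\beta(\zeta)\,\langle p_{Q,\zeta},q_\zeta\rangle\,d\zeta.$$

This is identically zero for $Q=R_i$. For $Q=Q'$ and $t=0$, it is continuous in $a$ and positive at $a=0$. The normalized positive and negative parts of $g$ are the required laws.

**(b)** Take $K=\dim\mathcal V+2$ distinct actions $a_1,\dots,a_K$. The vectors $(B(a_i)+c)_i$, with $B\in\mathcal V$ and $c\in\mathbb R$, form a proper subspace of $\mathbb R^K$. Adding small smooth bumps to $-|a|^2/2$ gives a regular $B^*$ whose vector lies outside this subspace. So for some $\delta>0$, the numbers $B(a_i)-B^*(a_i)$ have range greater than $2\delta$ for every $B\in\mathcal V$.

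Let $C(a_i)=B^*(a_i)-\delta\big(s_i+i/(K+1)\big)$, with $C=\infty$ elsewhere, and break ties by index. Draw $s\in\{0,1\}^K$ uniformly with even parity under one law and odd parity under the other.

Under $B\in\mathcal V$, an action minimizing $B(a_i)-B^*(a_i)$ is never chosen. The response thus depends on only $K-1$ bits, which have the same law in both cases. Under $B^*$, action $a_K$ is chosen exactly when $s_K=1$ or $s=0$. The two probabilities of this event differ by $2^{1-K}$. ∎

### A.4 Proof of Lemma 3

Condition on $C$ and put $x=A+Y$. Then $A=P(x)$, $T=\tau_{B_{Q_k,0}}(x)$ and $U=\tau_B(x)$. So $(k,x)$ has density $\Delta_x(Q_k)/V$ on the set where $|\tau_{B_{Q_k,0}}(x)|\le1+3\Lambda$.

For every $k$, this set contains $\{|\tau_B|\le1\}$, because $|\nabla B(a)|\le2\Lambda$ and $|Q_ka|\le\Lambda$ on $\mathcal A$. Summing over $k$ and using (6) gives

$$\mathbb E[\Psi\mid C]=\int\kappa_h(\tau_B(x))\,\big\{f+\operatorname{tr}(S\Sigma_{\tau_B(x)})\big\}\,\Delta_x\big(Q_B(P(x))\big)\,dx,$$

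where $f$ and $S$ are evaluated at $(P(x),\tau_B(x))$. Substituting $t=\tau_B(x)$ gives the stated mean.

By (5), the density of $x$ is bounded by a constant, and $\{|\tau_B|\le h\}$ has volume $\lesssim h^d$. This proves the probability bound. ∎

### A.5 Proof of Lemma 4

Fix $C$. Let $h_\lambda=(2-\lambda)h$ and $a(\lambda,u)=a_C(B_\lambda^{h_\lambda u})$ for $|u|\le1$. By (4), this is Lipschitz in $\lambda$. Comparing first-order conditions gives

$$a(\lambda',u)=a_C(B_\lambda^{t'}),\qquad t'=h_{\lambda'}u+(\lambda'-\lambda)(\nabla B_1-\nabla B_0)\big(a(\lambda',u)\big).$$

For each $\lambda$ and almost every $u$, the map $t\mapsto a_C(B_\lambda^t)$ has a derivative $\Sigma_t$ at $t=h_\lambda u$. Letting $\lambda'\to\lambda$ then gives $\partial_\lambda a=\Sigma_tv_\lambda(a,t)$. Since $\Sigma_t$ is symmetric,

$$\partial_\lambda\big[\ell_\lambda(a(\lambda,u))\big]=(\ell_1-\ell_0)(a)+\operatorname{tr}\big(S_\lambda(a,t)\Sigma_t\big).$$

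Integrate against $\kappa_1(u)\,du\,d\lambda$ and take expectations. The left side becomes $\mathrm{PR}_h(\theta_1)-\mathrm{PR}_{2h}(\theta_0)$. The right side becomes $\mathbb E\,\Xi_h$ by Lemma 3, which applies because $\mathcal B$ is convex.

On the support of the kernel, $|\ell_1-\ell_0|\le2h$ and $\|S_\lambda\|\le3h$. The $w_k$ and their derivatives are bounded on $\mathcal Q$. So for each $\lambda$, the integrand of $\Xi_h$ is $O(h^{1-d})$, and by Lemma 3 it is nonzero with probability $O(h^d)$. Jensen's inequality in $\lambda$ completes the proof. ∎

### A.6 Proof of Theorem 5

By Lemmas 3 and 4 the means telescope, so $\mathbb E\,\widehat{\mathrm{PR}}(\theta)=\mathrm{PR}_{2^{-L}}(\theta_L)$. By (4), this is within $2\Lambda2^{-L}$ of $\mathrm{PR}(\theta)$.

Level $j$ contributes at most $|\Theta_j|$ different sample means. Put $h=2^{-j}$. By Lemma 4 and Bernstein's inequality, their expected maximal deviation is at most a constant times

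$$\sqrt{h^{2-d}E_j/n}+h^{1-d}E_j/n.$$

The same bound holds for the bounded statistics at level $0$. The first term dominates because $h^{-d}E_j\le n$. Summing over $j$ proves (3).

For an arbitrary class, $\nabla B$ and $\ell$ are uniformly bounded and uniformly Lipschitz on $\mathcal A$. The standard entropy bound for Lipschitz functions gives $E_j\lesssim2^{jd}$. The sum in (3) is then $\lesssim n^{-1/2}\sum_{j\le L}2^{j(d-1)}$, and we take $2^{-L}\asymp n^{-1/(2d)}$.

For $N$ models, use $E_j\le\log(2N)$ and $2^{-L}\asymp(\log N/n)^{1/d}$. In either case, if no $L$ is admissible, the claimed bound exceeds a positive constant and the zero estimator suffices.

The excess risk of a minimizer of $\widehat{\mathrm{PR}}$ is at most twice the uniform error.

Finally, take $\Theta=\mathcal B\times\mathcal L$. Let $\widehat{\mathcal D}(B)$ minimize $\sup_{\ell\in\mathcal L}|\int\ell\,d\mu-\widehat{\mathrm{PR}}(B,\ell)|$ over probability measures $\mu$ on $\mathcal A$. Kantorovich duality and mollification give $W_1(\mu,\mu')=\sup_{\ell\in\mathcal L}\int\ell\,d(\mu-\mu')$. Hence the $W_1$ error is at most twice the uniform error of $\widehat{\mathrm{PR}}$. ∎

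### A.7 Proof of Theorem 6

**A family of costs.** Fix a smooth $\psi$ supported in $\{|x|<1/3\}$ with $\|\nabla^2\psi\|\le1/2$ and $\psi(x)=2c_0x_1$ for $|x|\le1/6$, where $0<c_0\le1/6$. Let $\epsilon\le1$, and let $G$ be an $\epsilon$-separated subset of the ball of radius $1/4$. For $|z|\le1/4$ and $\alpha\in[-1,1]^G$, define on $\mathcal A$

$$C_{z,\alpha}(a)=\tfrac12|a|^2-2z^\top a-\epsilon^2\sum_{u\in G}\alpha_u\,\psi\Big(\frac{a-z-u}{\epsilon}\Big).$$

The bumps lie in disjoint open balls $O_{z,u}$ of radius $\epsilon/3$, so this cost is strongly convex. The first-order condition shows that the response to $B_{I,2u}$ is

$$z+u+c_0\epsilon\,\alpha_ue_1. \tag{8}$$

**A response depends on at most one coefficient.** Fix a concave benefit, and let $a^0$ be the response when $\alpha=0$. Whether a point is optimal depends on the cost only through the gradient of the formula above at that point. If $a^0$ lies in no ball, it therefore remains optimal for every $\alpha$.

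Suppose $a^0\in O_{z,u}$, and let $a^1$ be the response when only the bump at $u$ is kept. If $a^1$ were outside $O_{z,u}$, it would also be optimal for $\alpha=0$, contradicting uniqueness. So $a^1\in O_{z,u}$, and it remains optimal when the other bumps are added. The response thus depends on $\alpha$ only through $\alpha_u$, and $u$ is determined by $z$ and the benefit.

**The model class.** Let $r=2\lfloor\frac14\min\{\log_2N,\sqrt n\}\rfloor$. Choose $G$ with $|G|=\lceil40n/r\rceil$ and $\epsilon\asymp|G|^{-1/d}$. Fix a set $G_0\subset G$ of $r$ agent types.

Identify $\{\pm1\}^{G_0}$ with $\mathbb F_2^r$. A Hamming ball of radius $r/10$ has at most $2^{0.47r}$ points. A union bound over a random generator matrix with $r/2$ rows gives a linear code $\mathcal K$ with $|\mathcal K|\le2^{r/2}$ and dual distance greater than $r/10$. In a uniform element of any coset of $\mathcal K$, any $\lfloor r/10\rfloor$ coordinates are therefore independent and uniform.

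Since $2^{r/2}2^{0.47r}<2^r$, some coset $\mathcal K'$ lies at Hamming distance greater than $r/10$ from $\mathcal K$.

For $u\in G$ and $s\in\mathcal K$, let model $(u,s)$ have benefit $B_{I,2u}\in\mathcal B$ and loss

$$\ell_{u,s}(a)=-\epsilon\sum_{z\in G_0}s_z\,\psi\Big(\frac{a-z-u}{\epsilon}\Big).$$

This loss lies in $\mathcal L$. For large $n$, there are at most $41nN^{1/4}\le N$ models.

**The prior.** Each agent has a uniform type $z\in G_0$ and cost $C_{z,\alpha_z}$, where $(\alpha_{z,u})$ is a hidden sign matrix. Draw $v$ uniformly from $G$. Then draw the columns of the matrix independently: column $v$ uniformly from $\mathcal K$, and all others uniformly from $\mathcal K'$. By (8),

$$\mathrm{PR}(u,s)=-\frac{2c_0^2\epsilon}{r}\sum_{z\in G_0}s_z\alpha_{z,u}.$$

The minimum is $-2c_0^2\epsilon$. Every model with $u\ne v$ has excess risk at least $2c_0^2\epsilon/5$.

**Finding $v$ is hard.** In each round, give the learner the agent's type and the single matrix entry, if any, that determines the response. Consider a reference run in which all columns are drawn from $\mathcal K'$, independently of $v$.

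In both runs, the first $\lfloor r/10\rfloor$ distinct entries revealed in column $v$ are independent uniform signs, even when chosen adaptively. The runs can therefore be coupled to agree unless the reference run reveals more than $r/10$ entries of column $v$.

The reference run does this for at most $10n/r\le|G|/4$ columns, and its output uses one column. So with probability at least $3/4-1/|G|\ge1/2$, the actual learner outputs some $u\ne v$. Its Bayes excess risk is at least $c_0^2\epsilon/5\asymp(r/n)^{1/d}$. ∎

### A.8 Proof of Theorem 8

**Upper bounds.** The policy has regret at most $n+2M\varepsilon_n$. Apply Theorem 5 with $n=\lceil M^{2d/(2d+1)}\rceil$ for (a), and with $n=\lceil M^{d/(d+1)}\rceil$ for (b).

**Lower bounds.** Use the costs of A.7 with $|G|\asymp\epsilon^{-d}$. Let $z$ have a mean-zero density $\varphi^2$, where $\varphi$ is smooth and supported in the ball of radius $1/4$. In environment $v\in G$, set $\alpha_v=1$ and all other coefficients to zero. In the reference environment, set $\alpha=0$.

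Model $u\in G$ has benefit $B_{I,2u}$ and loss $(u_1-a_1)/2$. By (8), in environment $v$ model $v$ beats every other model by $c_0\epsilon/2$. All other models have their reference response laws.

The response law of model $v$ is shifted by $c_0\epsilon$, so its Hellinger distance from the reference law is $O(\epsilon)$. For a small constant $c$, its first $n_0=\lfloor c\epsilon^{-2}\rfloor$ responses can thus be coupled with the reference responses with probability at least $7/8$. Couple the experiments by using the same types. By A.7, the response to an experiment can differ only if the reference response lies in $O_{z,v}$.

For (b), take $\epsilon=M^{-1/(d+1)}$. For (c), take $\epsilon=c'M^{-1/(d+2)}$ with $c'$ small. In both cases, for large $M$,

$$8\le|G|\le M,\qquad n_0\le M/2,\qquad M/n_0\le|G|/8.$$

Stop each run after $M$ rounds or after $\lceil|G|/8\rceil$ experiments, whichever comes first. Call $v$ *exposed* if, in the stopped reference run, model $v$ is deployed more than $n_0$ times or some experiment has its response in $O_{z,v}$. At most $3|G|/8$ indices are exposed.

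For uniform $v$, with probability at least $1/2$ the index $v$ is unexposed and the stopped runs agree. On this event, either the learner runs at least $|G|/8$ experiments, or it spends at least $M/2$ rounds away from model $v$. Hence

$$\operatorname{Reg}(M)\gtrsim\min\{\epsilon^{-d},\epsilon M\}$$

in some environment, which proves (b). When experiments are forbidden only the second alternative is possible. Then $\operatorname{Reg}(M)\gtrsim\epsilon M$, which proves (c). ∎
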